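# Sharp Thresholds for Dimensionality Reduction on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dimensionality reduction on the simplex replaces distributions on $d$ outcomes by distributions on $k\ll d$ outcomes with nearly the same Hellinger distances. Kyng, Phillips and Venkatasubramanian achieved error $\varepsilon$ on $n$ points with $k=O(\varepsilon^{-2}\log n)$, provided the points lie within angle about $1/\sqrt d$ of the uniform distribution. Later work removed this restriction by shrinking all distances by a factor that vanishes as $k$ grows.

We find the largest angle at which the theorem holds without shrinking. It is $(1+o(1))/\sqrt{2\ln(1/\varepsilon)}$, independently of $d$ and $n$. Beyond it, maps chosen independently of the data need $k=\Omega(d)$ as soon as $n\ge C\log^2 d$, and maps fitted to the data need $k\ge\exp(\Omega(\varepsilon^{-1/2}))\log n$. For the whole simplex we determine the exact tradeoff between contraction and expansion for data-independent maps. In particular, logarithmic dimension suffices for an error of 11.3%, while an error of 10.3% requires linear dimension.

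## 1 Introduction

Word counts, image histograms and power spectra are commonly treated as probability distributions, often with very large supports. A reduction in dimension is most useful for such data when its outputs are again distributions, since the same statistical procedures can then be run on them.

Taking square roots turns the Hellinger distance into the Euclidean distance between nonnegative unit vectors. A random projection preserves these distances but creates negative coordinates. Positivity can be restored by shrinking the projected points toward the uniform distribution. This has a statistical cost, because distinguishing two distributions at small Hellinger distance $t$ takes on the order of $t^{-2}$ samples.

This paper determines how much of the simplex can be reduced with no shrinking, and how much shrinking the whole simplex requires.

### 1.1 Background

The Johnson–Lindenstrauss lemma [11] embeds $n$ Euclidean points in dimension $O(\varepsilon^{-2}\log n)$, which is optimal except at extreme parameter values [13, 10]. It applies to the Hellinger distance if a Euclidean target is acceptable [2].

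Two earlier results have a simplex as the target. Kyng, Phillips and Venkatasubramanian [12] keep the scale of distances, using a random map that does not depend on the data. Their inputs must lie in an *inner region* of angular radius $\arcsin(1/\sqrt d)$. Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [1] allow all inputs, and also treat other divergences. They move the projected points into a small ball at the center of the target simplex. The definition of distortion in [12] permits this change of scale, but the scale factor tends to zero as $k$ grows.

Our maps apply a nonlinear function to a Gaussian projection. The Hermite analysis of such maps is standard [5], and a rectifier with a large bias is known to approximately preserve Euclidean distances [6]. Here the bias counts against the unit norm of the output, so the function has to be optimized. We do this by adapting Carlen and Loss's proof of the sharp Nash inequality [3] to the Gaussian measure. Our lower bounds compare short and long distances in a product space, an idea of Enflo [9]. The transfer of a sharp Gaussian inequality to a product space follows Mossel, O'Donnell and Oleszkiewicz [14].

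### 1.2 Overview and Paper Outline

A coordinate of a linear projection of a point at angle $\theta$ from the center behaves like $\cos\theta+Z\sin\theta$, with $Z$ standard normal. It is negative with probability $\Pr[Z>\cot\theta]$, and the best repair of the negative values costs distortion proportional to this probability. The main work is to show that no other map does better. A data-independent map may fail on a few pairs at every distance scale, so it need not be Lipschitz. We remove these failures one scale at a time, and show that what remains behaves like a function of Gaussians unless $k=\Omega(d)$.

Section 2 fixes notation. Section 3 states the three theorems and derives the first two from lemmas. The Gaussian lemmas are proved in Section 4, the lower bound for data-independent maps in Section 5, and the lower bound for arbitrary maps in Section 6.

## 2 Definitions

Let $\Delta^{d-1}$ be the set of distributions on $d$ outcomes, and $\mathbb S^{d-1}_+$ the set of nonnegative unit vectors in $\mathbb R^d$. The bijection $h(p)=(\sqrt{p_1},\dots,\sqrt{p_d})$ defines the *Hellinger distance* $d_H(p,q)=\|h(p)-h(q)\|$. We identify $p$ with $h(p)$ throughout, and assume $d,n\ge2$ and $0<\delta<1$.

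**Inner regions.** Let $\mathbf x_c=(1,\dots,1)/\sqrt d$. For $0<\theta<\pi/2$, the *inner region of angle $\theta$* is
$$\mathbb I^d_\theta=\{x\in\mathbb S^{d-1}_+ : x\cdot\mathbf x_c\ge\cos\theta\}.$$
The region of [12] has $\sin\theta=1/\sqrt d$. In high dimension, an inner region contains a scaled copy of an entire smaller simplex.

**Lemma 2.1.** *Let $b=\lfloor d/D\rfloor\ge2$. There is a map $\iota:\mathbb S^{D-1}_+\to\mathbb R^d$ that multiplies all distances by $\sin\theta$, such that $\iota(x)\in\mathbb I^d_\theta$ whenever $b-1\ge 2D\|x\|_\infty^2\tan^2\theta$.*

*Proof.* Take $D$ disjoint blocks of $b$ coordinates. Let $w_i$ equal $(b-1,-1,\dots,-1)/\sqrt{b(b-1)}$ on block $i$ and zero elsewhere. These vectors are orthonormal and orthogonal to $\mathbf x_c$. Put $\iota(x)=\cos\theta\,\mathbf x_c+\sin\theta\sum_i x_iw_i$. Since $d\le2Db$, each entry is at least $\cos\theta/\sqrt{2Db}-\sin\theta\,\|x\|_\infty/\sqrt{b(b-1)}$, which is nonnegative under the stated condition. □

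**Distortion.** A map $g$ into $\Delta^{k-1}$ is an *$(\alpha,\beta)$-embedding* of $P$ if
$$\alpha\, d_H(p,q)\le d_H(g(p),g(q))\le\beta\, d_H(p,q)\qquad\text{for all }p,q\in P.\tag{2.1}$$
It is an *$\varepsilon$-isometry* if $(\alpha,\beta)=(1-\varepsilon,1+\varepsilon)$. A random map $g:X\to\Delta^{k-1}$ is an *oblivious* embedding of $X$ for $(n,\delta)$ if, for every fixed $P\subset X$ with $|P|\le n$, (2.1) holds with probability at least $1-\delta$. Neither linearity nor continuity is assumed.

**Gaussian quantities.** Let $Z$ be standard normal, with density $\varphi$ and tail $Q(z)=\Pr[Z>z]$. For $u:\mathbb R\to\mathbb R^m$, moments of $u$ refer to $u(Z)$. If $u_j$ are its orthonormal Hermite coefficients, then
$$u_1=\mathrm Eu',\qquad \operatorname{Var}u=\sum_{j\ge1}\|u_j\|^2,\qquad \mathcal E(u):=\mathrm E\|u'\|^2=\sum_{j\ge1}j\|u_j\|^2 .$$
For $z\in\mathbb R$ and $0<\alpha<1$ define
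$$\lambda(z)=\inf_v\frac{\mathrm E[v'(Z)^2\mid Z>z]}{\operatorname{Var}[v(Z)\mid Z>z]},\qquad B(\alpha)^2=\sup_{z}\ \lambda(z)\Big(1-\frac{1-\alpha^2}{Q(z)}\Big).$$
The infimum is over real Lipschitz functions that are nonconstant on $(z,\infty)$.

**Product spaces.** A vector-valued function $F$ of $s$ independent variables has an orthogonal *Efron–Stein decomposition* $F=\sum_{A\subseteq[s]}F_A$ [7]. The operator $\mathrm E_I$ that averages over the variables in $I$ fixes $F_A$ if $A\cap I=\emptyset$ and annihilates it otherwise. We write $\|F\|_2^2=\mathrm E\|F\|^2$, and $F^j$ for the $j$th coordinate of $F$. The *influence* $\operatorname{Inf}_i(F)=\sum_{A\ni i}\|F_A\|_2^2$ is half the mean squared change in $F$ when variable $i$ is resampled.

## 3 Main Results

The first theorem identifies the critical error for the inner region of angle $\theta$ as
$$\varepsilon_*(\theta)=\frac{Q(\cot\theta)}{2e}.$$

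**Theorem 3.1.** *For every $0<\gamma<1$ there is $\theta_0>0$ such that the following hold for $0<\theta\le\theta_0$ and all $d,n,\delta$.*

*(a) If $(1+\gamma)\varepsilon_*(\theta)\le\varepsilon<1$, then $\mathbb I^d_\theta$ has an oblivious $\varepsilon$-isometry for $(n,\delta)$ with $k=O(\gamma^{-2}\varepsilon^{-2}\ln(n/\delta))$.*

*(b) If $\varepsilon\le(1-\gamma)\varepsilon_*(\theta)$, then every oblivious $\varepsilon$-isometry of $\mathbb I^d_\theta$ for $(n,1/2)$ has $k\ge c\min\{d,e^{c\sqrt n}\}$, where $c=c(\theta,\gamma)>0$.*

As $\varepsilon\to0$, the critical angle is therefore $(1+o(1))/\sqrt{2\ln(1/\varepsilon)}$. Part (a) implies the dimension bound of [12]: if $\arcsin(1/\sqrt d)$ is too large an angle for (a), then $d=O(\ln(2/\varepsilon))$ and the identity map suffices.

For the whole simplex we obtain an exact threshold at every scale.

**Theorem 3.2.** *Let $0<\alpha<1$ and $\beta>0$.*

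*(a) If $\beta>B(\alpha)$, then $\Delta^{d-1}$ has an oblivious $(\alpha,\beta)$-embedding for $(n,\delta)$ with $k=O_{\alpha,\beta}(\ln(n/\delta))$.*

*(b) If $\beta<B(\alpha)$, then every oblivious $(\alpha,\beta)$-embedding of $\Delta^{d-1}$ for $(n,1/2)$ has $k\ge c\min\{d,e^{c\sqrt n}\}$, where $c=c(\alpha,\beta)>0$.*

*For $\varepsilon$-isometries, (a) applies when $\varepsilon\ge0.113$ and (b) applies when $\varepsilon\le0.103$.*

Access to the data does not move the critical angle.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Fix $0<\gamma<1$, let $\varepsilon$ be sufficiently small, and put $\theta=(1+\gamma)/\sqrt{2\ln(1/\varepsilon)}$. For all sufficiently large $n$ there are $d$ and $P\subset\mathbb I^d_\theta$ with $|P|\le n$ such that every $\varepsilon$-isometry of $P$ has $k\ge\exp(c\sqrt{\gamma/\varepsilon})\ln n$.*

Lemma 2.1 and Theorem 3.1(a) also reduce the whole simplex to dimension $O(\varepsilon^{-2}\ln(n/\delta))$, with error $\varepsilon$ at scale $(1-o(1))/\sqrt{2\ln(1/\varepsilon)}$. Unlike the scale in [1], this one does not depend on $n$. The proof of Theorem 3.3 shows that it is asymptotically optimal. We do not settle the boundary case $\beta=B(\alpha)$, and we do not prove an upper bound matching Theorem 3.3.

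### 3.1 Overview of Proof

Both upper bounds start from a nonnegative random feature $\Phi$ that has the desired distances in mean square. We concatenate independent copies of $\Phi$ and normalize by $S(v)=v/\|v\|$, setting $S(0)=(1,0,\dots,0)$.

**Lemma 3.1.** *Let $\Phi:X\to\mathbb R^m_+$ be random with $\mathrm E\|\Phi(x)\|^2=1$, and put $\rho(x,y)^2=\mathrm E\|\Phi(x)-\Phi(y)\|^2$. Suppose that $\|\Phi(x)\|$ and $\|\Phi(x)-\Phi(y)\|$ have subgaussian norms at most $K$ and $K\rho(x,y)$, where $K\ge1$. Let $0<\eta<1$, and form $f=\ell^{-1/2}(\Phi_1,\dots,\Phi_\ell)$ from $\ell\ge CK^4\eta^{-2}\ln(n/\delta)$ independent copies, for a suitable absolute constant $C$. Then for any $n$ points, with probability at least $1-\delta$, all pairs satisfy*
$$\|S(f(x))-S(f(y))\|=(1\pm\eta)\rho(x,y).$$

*Proof.* Write $\rho=\rho(x,y)$. The variables $\|\Phi(x)\|^2$, $\|\Phi(x)-\Phi(y)\|^2$ and $\|\Phi(x)\|^2-\|\Phi(y)\|^2$ have means $1$, $\rho^2$ and $0$. Their subexponential norms are $O(K^2)$, $O(K^2\rho^2)$ and $O(K^2\rho)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy
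$$\|f(x)\|^2=1\pm\tfrac\eta4,\qquad \|f(x)-f(y)\|^2=(1\pm\tfrac\eta4)\rho^2,\qquad \big|\|f(x)\|^2-\|f(y)\|^2\big|\le\tfrac\eta4\rho .$$
The claim now follows from the identity
$$\|S(a)-S(b)\|^2=\frac{\|a-b\|^2-(\|a\|-\|b\|)^2}{\|a\|\,\|b\|}.\tag{3.1}$$
□

### 3.2 Nonlinear projections that stay positive

Let $\mathbf r$ be a standard Gaussian vector in $\mathbb R^d$. Our features are built from functions of $\mathbf r\cdot x$.

**Lemma 3.2.** *For Lipschitz $u:\mathbb R\to\mathbb R^m$ and unit vectors $x\ne y$,*
$$\|u_1\|^2\le\frac{\mathrm E\|u(\mathbf r\cdot x)-u(\mathbf r\cdot y)\|^2}{\|x-y\|^2}\le\mathcal E(u).$$
*If $x\cdot y\ge0$, the lower bound improves to $\operatorname{Var}u$.*

*Proof.* With $t=x\cdot y$, the ratio equals $\sum_{j\ge1}\|u_j\|^2(1-t^j)/(1-t)$. The factor $(1-t^j)/(1-t)$ lies in $[0,j]$, and is at least $1$ if $j=1$ or $t\ge0$. □

We thus want a nonnegative $u$ of unit norm with large variance and small $\mathcal E(u)$. The next two lemmas solve this problem. They are proved in Section 4.

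**Lemma 3.3.** *(i) Let $u$ be a real function of a standard Gaussian vector in any dimension, with $u$ and its weak gradient square integrable. For every $z$,*
$$\mathrm E\|\nabla u\|^2\ge\lambda(z)\Big(\mathrm Eu^2-\frac{(\mathrm E|u|)^2}{Q(z)}\Big).$$
*(ii) If $\beta>B(\alpha)$, there are $m$ and a Lipschitz $u:\mathbb R\to\mathbb R_+^m$ with $\mathrm E\|u\|^2=1$, $\operatorname{Var}u>\alpha^2$ and $\mathcal E(u)<\beta^2$.*

**Lemma 3.4.** *Let $\theta\to0$ and write $\varepsilon_*=\varepsilon_*(\theta)$.*

*(i) There is a 2-Lipschitz $v:\mathbb R\to[-\cot\theta,\infty)$ with $\mathrm Ev=0$, $\mathrm Ev^2=1$, $v_1^2=1-o(\varepsilon_*)$ and $\mathcal E(v)\le1+(4+o(1))\varepsilon_*$.*

*(ii) $B(\sin\theta)^2\ge\big(1+(4-o(1))\varepsilon_*\big)\sin^2\theta$.*

The hard instance for oblivious maps is the set $X_{N,s}\subset\mathbb S_+^{Ns-1}$ of points
$$x(a)=s^{-1/2}\sum_{i=1}^s\mathbf e_{(i,a_i)},\qquad a\in[N]^s.$$
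The following key lemma is proved in Section 5.

**Lemma 3.5.** *If $\beta<B(\alpha)$, there are $N$ and $c>0$ such that, whenever $s=2^L$ and $(L+1)^2\le cn$, every oblivious $(\alpha,\beta)$-embedding of $X_{N,s}$ for $(n,1/2)$ has $k\ge cs$.*

### 3.3 Putting It All Together

*Proof of Theorem 3.2.* For (a), take $\Phi(x)=u(\mathbf r\cdot x)$ with $u$ from Lemma 3.3(ii). Points of $\mathbb S^{d-1}_+$ have nonnegative inner products. Lemma 3.2 therefore confines $\rho(x,y)/\|x-y\|$ to a fixed compact subinterval of $(\alpha,\beta)$. Since $u$ is Lipschitz, Lemma 3.1 applies with $K$ and $\eta$ depending only on $\alpha,\beta$.

For (b), apply Lemma 3.5 with the largest $L\ge0$ such that $N2^L\le d$ and $(L+1)^2\le cn$. If no such $L$ exists, then $d$ or $n$ is bounded, and the claim holds after decreasing $c$.

For the numerical values, note that a function on $(0,\infty)$ extends evenly to $\mathbb R$, and the extension has no odd Hermite terms. Hence $\lambda(0)\ge2$ and $B(\alpha)^2\ge4\alpha^2-2$, which gives $B(0.897)>1.103$. In the other direction, $u(z)=(\sqrt{3/5}\,z_+,\sqrt{7/15}\,z_+^2)$ has
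$$\mathrm E\|u\|^2=1,\qquad\operatorname{Var}u=\tfrac{53}{60}-\tfrac3{10\pi}>0.887^2,\qquad\mathcal E(u)=\tfrac{37}{30}<1.113^2.$$
Summing Lemma 3.3(i) over its two coordinates gives $B(0.887)<1.113$. Finally, $B$ is nondecreasing. □

*Proof of Theorem 3.1.* (a) Write $x\in\mathbb I_\theta^d$ as $\cos\omega\,\mathbf x_c+\sin\omega\,\hat x$, where $0\le\omega\le\theta$ and $\hat x$ is a unit vector orthogonal to $\mathbf x_c$. With $v$ from Lemma 3.4(i), let
$$\Phi_0(x)=\cos\omega+\sin\omega\cdot v(\mathbf r\cdot\hat x).$$
Then $\Phi_0\ge0$ and $\mathrm E\Phi_0(x)^2=1$. For a second point $y$ at angle $\omega'\le\omega$,
$$\begin{aligned}
\|x-y\|^2&=2-2\cos(\omega-\omega')+\sin\omega\sin\omega'\,\|\hat x-\hat y\|^2,\\
\mathrm E(\Phi_0(x)-\Phi_0(y))^2&=2-2\cos(\omega-\omega')+\sin\omega\sin\omega'\,\mathrm E\big(v(\mathbf r\cdot\hat x)-v(\mathbf r\cdot\hat y)\big)^2 .
\end{aligned}$$
By Lemma 3.2 and $v_1^2\le1\le\mathcal E(v)$, the ratio of the second line to the first lies in $[v_1^2,\mathcal E(v)]$. Also,
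$$|\Phi_0(x)-\Phi_0(y)|\le\|x-y\|\big(1+|v(\mathbf r\cdot\hat x)|\big)+2\sin\omega'\,|\mathbf r\cdot(\hat x-\hat y)|,$$
and $\sin\omega'\,\|\hat x-\hat y\|\le\|x-y\|$. So this difference has subgaussian norm $O(\|x-y\|)$.

To center the range of ratios, put $\Phi=(\mu\Phi_0,\sqrt{1-\mu^2})$ with $\mu=1-\varepsilon_*$. For small $\theta_0$,
$$\Big|\frac{\rho(x,y)}{\|x-y\|}-1\Big|\le(1+\gamma/2)\varepsilon_*\le(1-\gamma/4)\varepsilon .$$
Apply Lemma 3.1 with an absolute constant $K$ and $\eta=\gamma\varepsilon/8$.

(b) We may assume $\varepsilon=(1-\gamma)\varepsilon_*(\theta)$. Put $\alpha=(1-\varepsilon)\sin\theta=\sin\theta'$ and $\beta=(1+\varepsilon)\sin\theta$. As $\theta\to0$ we have $\cot^2\theta'-\cot^2\theta\to0$, so $\varepsilon_*(\theta')\sim\varepsilon_*(\theta)$. For small $\theta$, Lemma 3.4(ii) gives
$$B(\alpha)^2/\alpha^2\ge1+(4-o(1))\varepsilon_*(\theta)>\beta^2/\alpha^2 .$$
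Take $N$ from Lemma 3.5. By Lemma 2.1, $\mathbb I_\theta^d$ contains $X_{N,s}$ scaled by $\sin\theta$ whenever $d\ge Ns(2+2N\tan^2\theta)$. An $\varepsilon$-isometry of this copy is an $(\alpha,\beta)$-embedding of $X_{N,s}$. Choose the largest admissible $s=2^L$ as in the previous proof. □

## 4 Gaussian Moment Bounds

We use Ehrhard's rearrangement theorem [8]. If $u$ is a Lipschitz function of a standard Gaussian vector, then the nondecreasing $u^*:\mathbb R\to\mathbb R$ for which $u^*(Z)$ has the same law as $u$ is Lipschitz, and $\mathcal E(u^*)\le\mathrm E\|\nabla u\|^2$.

*Proof of Lemma 3.3.* (i) By density we may assume that $u$ is Lipschitz. Replacing $u$ by $|u|^*$, we may assume that it is a nonnegative nondecreasing function on $\mathbb R$. Let $M=\mathrm E[u;Z>z]$ and $M'=\mathrm E[u;Z\le z]$. The definition of $\lambda$ gives
$$\mathcal E(u)\ge\lambda(z)\big(\mathrm E[u^2;Z>z]-M^2/Q(z)\big).$$
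By monotonicity, $u\le M/Q(z)$ on $(-\infty,z]$, so $\mathrm E[u^2;Z\le z]\le MM'/Q(z)$. Since $M^2+MM'\le(\mathrm Eu)^2$, the inequality follows.

(ii) Let $\mathcal C$ be the set of pairs $(x,y)$ such that $x>\|\mathrm Eu\|^2$ and $y>\mathcal E(u)$ for some $m$ and some Lipschitz $u:\mathbb R\to\mathbb R^m_+$ with $\mathrm E\|u\|^2=1$. This set is open and upward closed. It is convex because two such functions can be concatenated with weights $\sqrt t$ and $\sqrt{1-t}$.

Suppose that $(1-\alpha^2,\beta^2)\notin\mathcal C$. Separation gives $a,b\ge0$ with $a(1-\alpha^2)+b\beta^2=1$ and
$$\mathrm Eu^2\le a(\mathrm Eu)^2+b\,\mathcal E(u)\qquad\text{for all Lipschitz }u:\mathbb R\to\mathbb R_+.\tag{4.1}$$
Constant functions force $a\ge1$. Also $b>0$, since $\mathrm Eu^2/(\mathrm Eu)^2$ is unbounded. Thus $a(1-\alpha^2)+bB(\alpha)^2<1$, and we may increase $a$ slightly so that this still holds and $a>1$. Choose $z$ with $Q(z)=1/a$.

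For Lipschitz $v$, let $u(t)=\int_z^{\max(t,z)}|v'|$. The increments of $u$ dominate those of $v$ on $(z,\infty)$, so (4.1) gives
$$Q(z)\operatorname{Var}[v\mid Z>z]\le\mathrm Eu^2-a(\mathrm Eu)^2\le b\,Q(z)\,\mathrm E[v'^2\mid Z>z].$$
Hence $\lambda(z)\ge1/b$, and $B(\alpha)^2\ge(1-a(1-\alpha^2))/b>B(\alpha)^2$, a contradiction. □

*Proof of Lemma 3.4.* Put $t=\cot\theta$.

(i) Let $T=t-t^{-2}$ and $\kappa=\varphi(T)/T$, so that $\kappa\sim Q(t)=2e\,\varepsilon_*$. Define
$$w(y)=\begin{cases}-y,&y\le-1,\\ e^{-y-1},&y\ge-1,\end{cases}\qquad \psi(z)=\frac{w(T(z+T))}{T},\qquad u(z)=z+\psi(z).$$
Since $w(y)\ge-y$ and $-1\le w'\le0$, the function $u$ is 1-Lipschitz and at least $-T$. The density of $T(Z+T)$ is $\kappa e^{y-y^2/(2T^2)}\le\kappa e^y$. Therefore
$$\mathrm E\psi'^2\le\kappa\int w'(y)^2e^y\,dy=\frac{2\kappa}e,\qquad\mathrm E\psi^2=O(\kappa/T^2).$$
It follows that $\mathrm Eu=O(\sqrt\kappa)$ and $u_1=1+O(\sqrt\kappa)$. The Hermite coefficients of $u$ and $\psi$ agree from degree two onward, so
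$$u_1^2\le\operatorname{Var}u\le u_1^2+O(\kappa/T^2),\qquad\mathcal E(u)\le u_1^2+2\kappa/e .$$
Thus $v=(u-\mathrm Eu)/\sqrt{\operatorname{Var}u}$ has the required moments. For small $\theta$ it is 2-Lipschitz, and $v\ge-T(1+O(\sqrt\kappa))\ge-t$.

(ii) We first show that, as $T\to\infty$,
$$\lambda(-T)\ge1+(T^2-o(1))\,Q(T).\tag{4.2}$$
Let $\Lambda=1+\int_{-T}^\infty Q^2/\varphi$. A Lipschitz function $\psi$ vanishing on $(-\infty,-T]$ has $\mathrm E\psi=\int_{-T}^\infty\psi'Q$. Cauchy–Schwarz and $\operatorname{Var}\psi\le\mathcal E(\psi)$ then give
$$\mathrm E\psi^2\le\Lambda\,\mathcal E(\psi).\tag{4.3}$$

We now use the standard relation between the Neumann and Dirichlet problems (see [4]). The infimum $\lambda=\lambda(-T)$ is attained in the Gaussian Sobolev space of $(-T,\infty)$ by a nonconstant solution of $-v''+zv'=\lambda v$ with $v'(-T)=0$. Its derivative $\psi=v'$ is square integrable and satisfies $-\psi''+z\psi'=(\lambda-1)\psi$. Extend $\psi$ by zero. For smooth compactly supported $\chi$, integration by parts gives
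$$\mathcal E(\chi\psi)=(\lambda-1)\,\mathrm E\chi^2\psi^2+\mathrm E\chi'^2\psi^2.$$
Apply (4.3) to $\chi\psi$ and let $\chi\uparrow1$ with $\|\chi'\|_\infty\to0$. This yields $\lambda\ge1+1/\Lambda$. The expansions
$$\Lambda\le O(1)+\int_0^T\frac{dz}{\varphi(z)}=\frac{T^{-1}+T^{-3}+O(T^{-5})}{\varphi(T)},\qquad Q(T)=\varphi(T)\big(T^{-1}-T^{-3}+O(T^{-5})\big)$$
give $\Lambda Q(T)\le T^{-2}+O(T^{-6})$, which proves (4.2).

Take $T^2=t^2+2$ and $p=Q(T)\sim Q(t)/e=2\varepsilon_*$. Choosing $z=-T$ in the definition of $B$ gives
$$\frac{B(\sin\theta)^2}{\sin^2\theta}\ge\lambda(-T)\Big(1-\frac{t^2p}{1-p}\Big)\ge1+(2-o(1))p .$$
□

## 5 Lower Bounds for Oblivious Maps

We need the invariance principle [14, Section 3]. Let $G:[N]^s\to\mathbb R$ have $G_A=0$ for $|A|>r$, under the uniform measure. Expand $G$ multilinearly in orthonormal bases $\{1,\chi_1(a_i),\dots,\chi_{N-1}(a_i)\}$, and obtain $\tilde G$ by substituting independent standard Gaussians for the $\chi_l(a_i)$. If $\operatorname{Var}G\le1$ and all influences are at most $\tau$, then for every $C^3$ function $\Psi$,
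$$|\mathrm E\Psi(G)-\mathrm E\Psi(\tilde G)|\le C_{N,r}\|\Psi'''\|_\infty\,\tau^{1/2}.$$
Taking $\Psi(y)=(y^2+\tau^{1/3})^{1/2}$ and rescaling, we obtain for any variance
$$\mathrm E|\tilde G|\le\mathrm E|G|+C_{N,r}(\operatorname{Var}G)^{1/3}\big(\max_i\operatorname{Inf}_i(G)\big)^{1/6}.\tag{5.1}$$
Orthogonality also gives $\mathrm E\tilde G^2=\mathrm EG^2$ and $\mathrm E\|\nabla\tilde G\|^2=\sum_i\operatorname{Inf}_i(G)$.

Now let $F:[N]^s\to\mathbb S^{k-1}_+$, with $s=2^L$. Call a pair $(a,a')$ *good* if
$$\alpha\|x(a)-x(a')\|\le\|F(a)-F(a')\|\le\beta\|x(a)-x(a')\|,$$
and *bad* otherwise. For independent uniform $a,b\in[N]^s$, let $a^I$ agree with $b$ on $I$ and with $a$ elsewhere. For $0\le\ell\le L$, let $\delta_\ell$ be the probability that $(a,a^I)$ is bad when $I$ is a uniform set of size $2^\ell$.

Bad pairs can make the influences of $F$ very large. The next lemma compares $F$ with functions that ignore these pairs.

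**Lemma 5.1.** *There are $U_1,\dots,U_s:[N]^s\to\mathbb R^k$ with $\|U_i\|_2\le\beta/\sqrt s$ such that*
$$\sum_{A\ne\emptyset}\frac1{|A|}\sum_{i\in A}\|F_A-(U_i)_A\|_2^2\ \le\ \zeta:=(54\beta^2+2)(L+1)\sum_{\ell=0}^L\delta_\ell .$$

*Proof.* Let $\Gamma(a,a')=F(a)-F(a')$ on good pairs and $\Gamma(a,a')=0$ on bad pairs. Then $\Gamma$ is antisymmetric and $\|\Gamma(a,a^I)\|^2\le2\beta^2|I|/s$. Put $U_I(a)=\mathrm E_b\Gamma(a,a^I)$ and $U_i=U_{\{i\}}$. Antisymmetry gives $\mathrm E_IU_I=0$. With $a'=a^{\{i\}}$, it also gives
$$\|U_i\|_2^2=\tfrac12\mathrm E\big\langle\Gamma(a,a'),U_i(a)-U_i(a')\big\rangle\le\tfrac12\sqrt{2\beta^2/s}\cdot\sqrt2\,\|U_i\|_2 ,$$
which is the first claim.

Order $[s]$ uniformly at random and halve it repeatedly into dyadic blocks. Let $I$ be a block of size $2^\ell$, with first half $I'$ and second half $I''$. The vector
$$\Gamma(a,a^I)-\Gamma(a,a^{I'})-\Gamma(a^{I'},a^I)$$
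vanishes when all three pairs are good, and its squared norm is always at most $18\beta^22^\ell/s$. Let $R_I$ be its average over $b$. Then
$$U_I=U_{I'}+\mathrm E_{I'}U_{I''}+R_I,\qquad \mathrm E_{\rm order}\sum_{|I|=2^\ell}\|R_I\|_2^2\le18\beta^2(\delta_\ell+2\delta_{\ell-1}).$$
At the top level, $F-\mathrm EF=U_{[s]}+R$ with $\|R\|_2^2\le2\delta_L$.

Fix $A\ne\emptyset$, and let $i(A)$ be its first element in the order. Consider a block $I$ containing $i(A)$.

- If $i(A)\in I'$, then $(\mathrm E_{I'}U_{I''})_A=0$, so $(U_I)_A=(U_{I'})_A+(R_I)_A$.
- If $i(A)\in I''$, then $A$ misses $I'$ and $(U_{I'})_A=0$, so $(U_I)_A=(U_{I''})_A+(R_I)_A$.

Telescoping over the $L$ blocks of size at least two that contain $i(A)$ gives
$$F_A-(U_{i(A)})_A=R_A+\sum_{I\ni i(A)}(R_I)_A .$$
By Cauchy–Schwarz and orthogonality,
$$\sum_{A\neq\emptyset}\|F_A-(U_{i(A)})_A\|_2^2\le(L+1)\Big(\|R\|_2^2+\sum_I\|R_I\|_2^2\Big).$$
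Averaging over the order makes $i(A)$ uniform in $A$ and proves the lemma. □

*Proof of Lemma 3.5.* Fix $z$ such that
$$\beta^2<\lambda(z)\big(1-(1-\alpha^2)/Q(z)\big).\tag{5.2}$$
Suppose that $k<cs$. Draw $\lfloor n/2\rfloor$ independent pairs $(a,a^I)$, each at a uniformly random level $\ell$. With probability at least $1/2$, the oblivious embedding makes all of them good. Some realization $F$ therefore satisfies
$$\Big(1-\frac1{L+1}\sum_\ell\delta_\ell\Big)^{\lfloor n/2\rfloor}\ge\frac12,$$
so $\sum_\ell\delta_\ell\le3(L+1)/n$. For this $F$, both $\zeta$ and $\delta_L$ are $O_\beta(c)$. Moreover,
$$\|\mathrm EF\|^2=1-\tfrac12\mathrm E\|F(a)-F(b)\|^2\le1-\alpha^2+1/N+\delta_L .\tag{5.3}$$

Let $G=\sum_{|A|\le r}F_A$. Lemma 5.1 and the triangle inequality, applied to the terms with $|A|>r$, give
$$\|F-G\|_2\le t:=\beta/\sqrt r+\sqrt\zeta .$$
Applied to the terms with $|A|\le r$, they give $\operatorname{Inf}_i(G^j)^{1/2}\le\|U_i^j\|_2+\xi_{ij}$ with $\sum_{i,j}\xi_{ij}^2\le r\zeta$. Consequently,
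$$\Big(\sum_{i,j}\operatorname{Inf}_i(G^j)\Big)^{1/2}\le\beta+\sqrt{r\zeta},\qquad \Big(\sum_j\max_i\operatorname{Inf}_i(G^j)\Big)^{1/2}\le t':=\beta\sqrt{k/s}+\sqrt{r\zeta}.$$

Since $F^j\ge0$, we have $\mathrm E|G^j|\le\mathrm EF^j+\|F^j-G^j\|_2$. Combining this with (5.1), Hölder's inequality and $\sum_j\operatorname{Var}G^j\le1$ gives
$$\Big(\sum_j(\mathrm E|\tilde G^j|)^2\Big)^{1/2}\le\|\mathrm EF\|+t+C_{N,r}\,t'^{1/3}.$$
Now sum Lemma 3.3(i) over the Gaussian polynomials $\tilde G^j$:
$$(\beta+\sqrt{r\zeta})^2\ge\lambda(z)\Big(1-t^2-\frac{(\|\mathrm EF\|+t+C_{N,r}\,t'^{1/3})^2}{Q(z)}\Big).$$
Choose $N$ and $r$ large, and then $c$ small, all depending only on $\alpha$ and $\beta$. In view of (5.3), the last inequality contradicts (5.2). □

## 6 Lower Bounds for Data-Dependent Maps

A map fitted to the data can escape Gaussian behavior by letting single input coordinates cause large jumps in single output coordinates. We show that such jumps must cover a very wide range of sizes, which forces $k/\ln n$ to be large.

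*Proof of Theorem 3.3.* Put $\sigma=\sin\theta$ and $K=\exp(c\sqrt{\gamma/\varepsilon})$. By Lemma 2.1 with $d$ large, it suffices to construct a set $P$ of nonnegative unit vectors that admits no map $f:P\to\mathbb S^{k-1}_+$ with
$$\|f(x)-f(y)\|=(1\pm\varepsilon)\sigma\|x-y\|,\qquad k=\lfloor K\ln n\rfloor .$$
Suppose that such an $f$ exists for the set below. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\varepsilon\to0$.

**The point set.** Let $H=\lceil1/\varepsilon\rceil$ and $y_\ell=2^\ell/\sqrt\varepsilon$ for $1\le\ell\le H$. Let $Y_1,\dots,Y_s$ be independent, each equal to $y_\ell$ with probability $1/(Hy_\ell^2)$ and to $0$ otherwise. Then $\mathrm EY_i^2=1$ and $\Pr[Y_i\ne0]\le\varepsilon$. By Cauchy–Schwarz, every function $J$ with $J(0)=0$ satisfies
$$(\mathrm EJ(Y_i))^2\le\varepsilon\,\mathrm EJ(Y_i)^2.\tag{6.1}$$

Put $x(Y)=S(1,Y_1,\dots,Y_s)$. For an independent copy $Y'$, as $s\to\infty$,
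$$\mathrm E\|x(Y)-x(Y')\|^2\to2-2(\mathrm EY_1)^2\ge2-2\varepsilon.$$
By (3.1), changing $Y_i$ from $y$ to $y'$ moves $x(Y)$ by squared distance at most $(y-y')^2/(1+\sum_{l\ne i}Y_l^2)$. By Hoeffding's inequality, the mean of this bound is asymptotic to $(y-y')^2/s$. Fix $s=s(\varepsilon)$ so large that the first mean is at least $2-3\varepsilon$ and the second is at most $(1+\varepsilon)(y-y')^2/s$.

Let $P$ consist of $\lfloor n/(H+1)^s\rfloor$ copies of the range of $x(Y)$, placed on disjoint sets of coordinates.

**A copy without large entries.** Images of points from different copies have squared distance $2\sigma^2(1+O(\varepsilon))$. Choose one point from each of the first $H$ copies, let $\bar f$ be the mean of their images, and discard these copies. Take any $H$ points from distinct remaining copies. Expanding in pairwise squared distances shows that the mean of their images is within squared distance $O(\varepsilon\sigma^2)$ of $\bar f$.

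Let $\tau=\sqrt{K/\ln n}$, and let $w(x)$ keep only the entries of $f(x)-\bar f$ that exceed $\tau$ in absolute value. It has norm at most $2$ and at most $t=\lceil4\ln n/K\rceil$ nonzero entries. Divide the possible vectors $w$ into classes with a common support and diameter at most $\varepsilon$. For small $\varepsilon$ and large $n$, a volume bound gives at most
$$(ek/t)^t\,O(1/\varepsilon)^t\le O(K^2/\varepsilon)^t\le\sqrt n$$
classes.

If a class occurs in $H$ distinct copies, average the corresponding vectors $f(x)-\bar f$ and restrict to the common support. This shows that every member of the class has $\|w\|^2=O(\varepsilon\sigma^2)$. The other classes occur in at most $H\sqrt n$ copies altogether, so for large $n$ some copy avoids them. On that copy, $F(Y)=f(x(Y))$ satisfies pointwise
$$F=\bar f+F'+F'',\qquad\|F'\|_\infty\le\tau,\qquad\|F''\|^2=O(\varepsilon\sigma^2).\tag{6.2}$$

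**Jumps.** By the choice of $s$,
$$\sum_A|A|\,\|F_A\|_2^2\le(1+O(\varepsilon))\sigma^2,\qquad\sum_{A\ne\emptyset}\|F_A\|_2^2\ge(1-O(\varepsilon))\sigma^2 .$$
Hence $\sum_{|A|\ge2}\|F_A\|_2^2=O(\varepsilon\sigma^2)$. Define $J_i(y)=\mathrm E[F\mid Y_i=y]-\mathrm E[F\mid Y_i=0]$, and abbreviate $J_i=J_i(Y_i)$. Then $F_{\{i\}}=J_i-\mathrm EJ_i$, and
$$\|J_i(y)-J_i(y')\|^2\le(1+O(\varepsilon))\sigma^2(y-y')^2/s.\tag{6.3}$$
Measure the jumps larger than $q$ by
$$\mu(q)=\sigma^{-2}\sum_{i,j}\mathrm E\big[(J_i^j)^2;\ |J_i^j|>q\big].$$
The bounds above give $\mu(0)=1+O(\varepsilon)$.

Split $J_i=J_i'+J_i''$ according to (6.2). The entries of $J_i'$ are at most $2\tau$ in absolute value. By (6.1), $\sum_i\|J_i''\|_2^2\le2\|F''\|_2^2$. Therefore $\mu(4\tau)=O(\varepsilon)$.

**Small jumps.** Let $b=\varepsilon^3/\sqrt k$. We claim that $\mu(b)\ge\gamma/4$. Put
$$X_i^j=J_i^j\,\mathbf 1\{|J_i^j|\le b\},\qquad W_j=\sum_i(X_i^j-\mathrm EX_i^j),\qquad v_j=\operatorname{Var}W_j,\qquad m_j=\mathrm EF^j .$$
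The variable $\mathrm E[J_i^j-X_i^j\mid X_i^j]$ vanishes unless $X_i^j=0$. Its second moment is thus $(\mathrm E[J_i^j-X_i^j])^2/\Pr[X_i^j=0]$, which is at most $2\varepsilon\,\mathrm E(J_i^j)^2$ by (6.1). These variables are independent over $i$. Together with the bound on the terms with $|A|\ge2$, this gives
$$0\le\mathrm E[F^j\mid X_1^j,\dots,X_s^j]=m_j+W_j+R_j,\qquad\sum_j\mathrm ER_j^2=O(\varepsilon\sigma^2).$$

Let $T=\sqrt{2\ln(1/\varepsilon)}/(1+\gamma/2)$, so that $\varepsilon=o(Q(T+1))$. Indices with $v_j\le\varepsilon^2/k$ or $v_j\le m_j^2/T^2$ contribute at most $\varepsilon^2+T^{-2}$ to $\sum_jv_j$. For every other index, the Berry–Esseen theorem gives
$$\Pr\big[W_j\le-(T+1)\sqrt{v_j}\big]\ge Q(T+1)-O(b/\sqrt{v_j})\ge Q(T+1)/2 .$$
On this event $R_j\ge\sqrt{v_j}$. These indices therefore contribute $O(\varepsilon\sigma^2/Q(T+1))=o(\sigma^2)$. Using (6.1) once more,
$$\mu(0)-\mu(b)\le\frac{\sum_jv_j}{(1-\varepsilon)\sigma^2}\le\Big(\frac{1+\gamma/2}{1+\gamma}\Big)^2+o(1)\le(1-\gamma/4)^2+o(1),$$
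which proves the claim.

**Jumps grow with the input.** Let $V_\ell$ be the $s\times k$ array with entries $J_i^j(y_\ell)/(\sigma y_\ell)$, with the Euclidean norm. Then $\mu(q)$ is the average over $\ell$ of the squared norm of $V_\ell$ restricted to the entries with $|J_i^j(y_\ell)|>q$. By (6.3), both $\|V_\ell\|^2$ and $\|2V_{\ell+1}-V_\ell\|^2$ are at most $1+O(\varepsilon)$. Sum the identity
$$\|V_{\ell+1}-V_\ell\|^2=\tfrac12\|2V_{\ell+1}-V_\ell\|^2+\tfrac12\|V_\ell\|^2-\|V_{\ell+1}\|^2$$
over $\ell<H$. Since $\mu(0)\ge1-O(\varepsilon)$, we get $\sum_{\ell<H}\|V_{\ell+1}-V_\ell\|^2=O(\varepsilon H)$. By Cauchy–Schwarz, for every integer $m\ge1$,
$$\frac1H\sum_{\ell\le H-m}\|V_{\ell+m}-V_\ell\|^2=O(m^2\varepsilon).$$

Take $m=\lceil\log_2(8\tau/b)\rceil$. Since $\tau/b\le K/\varepsilon^3$, we have $m\le2c\sqrt{\gamma/\varepsilon}$ for small $\varepsilon$. Consider an entry with $|J_i^j(y_\ell)|>b$ and $\ell\le H-m$, and let $u,u'$ be its values in $V_\ell,V_{\ell+m}$.

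- If $|u'|\le|u|/2$, then $u^2\le4(u-u')^2$.
- Otherwise $u^2\le4u'^2$ and $|J_i^j(y_{\ell+m})|>2^{m-1}b\ge4\tau$.

Summing over all such entries, and bounding the last $m$ levels by their full norms, gives
$$\gamma/4\le\mu(b)\le O(m^2\varepsilon)+4\mu(4\tau)+O(m/H)\le O(c^2\gamma)+o(1).$$
This is a contradiction when $c$ is a small enough absolute constant. □
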